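# Budget-Independent Time Critical Disinformation Influence Minimization in Online Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A false story has been spreading for some time when it is noticed, and a correction can be handed to $k$ users. How quickly can these users be chosen? Luo, Cui, Zheng and Zeng proved that greedy selection saves a $1-1/e$ fraction of the optimum in a model with exponential transmission times, a detection delay and a deadline. Existing sampling guarantees for such blocking problems carry a factor $k$ in the running time. For this model we give a randomized $(1-1/e-\varepsilon)$-approximation that takes time $\tilde O(\varepsilon^{-3}(m+n\Delta)/\rho)$ for every budget, delay and deadline. Here the network has $n$ nodes and $m$ edges, $\Delta$ is the edge density of the uncontested outbreak, and $\rho$ is the fraction of that outbreak which the best campaign saves. The time is nearly linear on networks of bounded degeneracy when $\rho$ is constant. The factor $1/\rho$ disappears if the expected number of infected users may exceed the greedy guarantee by a factor $1+\varepsilon$. A second algorithm attains the ratio $1-1/e$ in polynomial time for every $\rho$, provided that the response window is at least an inverse-polynomial fraction of the deadline.**

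Keywords—social networks; competing campaigns; disinformation; reverse sampling; multilevel splitting

## I. INTRODUCTION

A correction protects only the people who receive it before the false story. Responders must therefore choose its first recipients quickly, on a large network, after the story has gained a head start.

Luo, Cui, Zheng and Zeng [1] modeled this task in continuous time. They proved that the expected number of saved users is monotone and submodular, so that greedy selection achieves the ratio $1-1/e$. They evaluate the objective by simulation and give no bound on the running time.

Later work made such evaluations rigorous through reverse sampling. Applied directly to the model of [1], that method draws $\tilde O(kn/(\varepsilon^2\mathrm{OPT}))$ samples, where OPT is the optimal number of saved users. Each sample may inspect the whole network. For a single campaign, Seddighin [2] and Zhang [3] recently removed the factor $k$ by stopping searches early. Two obstacles keep their arguments from applying here. With a detection delay, a search learns which visited nodes are useful only after it has reached the adversary. With a deadline, most searches may end at users who were never in danger.

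In this work we overcome both obstacles. Let $I$ be the expected size of the uncontested outbreak and $\rho=\mathrm{OPT}/I$. Let $\Delta$ be the expected number of nodes and edges inside that outbreak, divided by $I$. Our main result, Theorem 3, gives three guarantees in the model of [1], each with high probability and for every $k$.

| Guarantee | Running time |
|---|---|
| saves at least $(1-1/e-\varepsilon)\mathrm{OPT}$ | $\tilde O(\varepsilon^{-3}(m+n\Delta)/\rho)$ |
| infections at most $1+\varepsilon$ times the bound of [1] | $\tilde O(\varepsilon^{-3}(m+n\Delta))$ |
| saves at least $(1-1/e)\mathrm{OPT}-\varepsilon n$ | $\tilde O(\varepsilon^{-3}(m+n))$ |

We always have $\Delta\le1+\sqrt m$. Moreover, $\Delta=O(1)$ on networks of bounded degeneracy, such as bounded-degree, planar and standard preferential-attachment networks. For fixed $\varepsilon$ and up to logarithms, the first bound improves on that of direct reverse sampling by a factor of at least $k$ on every instance. When $\Delta$ is bounded, the factor is $kn/I$.

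Two ideas are responsible. First, the sets of useful seeds produced by one reverse search are nested as the state at detection time varies. A number of simulated states that does not depend on $k$ therefore serves all seed sets at once. Second, forward simulations tell a reverse search how likely it is to succeed, and we clone the search whenever that likelihood doubles.

Section II reviews related work. Sections III and IV give the model and the problem, and Section V proves their key properties. Section VI constructs the sampler, and Section VII proves the main result. Section VIII treats very small optima, and Section IX concludes.

## II. RELATED WORK

Kempe et al. [4] established the greedy approach to influence maximization, and Gomez Rodriguez and Schölkopf [5] carried it to continuous time. Borgs et al. [6] introduced reverse sampling, which Tang et al. [7] refined. Seddighin [2] and Zhang [3] obtained nearly linear time for every budget. We borrow Zhang's device of reserving $\varepsilon k$ seeds for random nodes of large degree, which has a precursor in the sentinel sets of Guo et al. [8].

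Budak et al. [9] and He et al. [10] studied blocking by a counter campaign, and Tong et al. [11] brought reverse sampling to it. The closest guarantees to ours concern the discrete independent cascade model. Simpson et al. [12] obtain the ratio $1-1/e-\varepsilon$ in time $\tilde O(k(m+n)\varepsilon^{-2})$, multiplied by a network-dependent factor. Tong and Du [13] combine forward and reverse sampling, and take time $\tilde O(kmn(1+\sigma_1)/(\varepsilon^2\mathrm{OPT}_L))$. Here $\sigma_1$ is the best saving by one seed and $\mathrm{OPT}_L$ is a computed lower bound on the optimum. Temporal variants appear in [14]–[16]. In contrast to [12] and [13], our bound has no factor $k$. It relies on exponential transmission times and does not cover their model.

Cloning promising trajectories is the classical method of multilevel splitting [17], and reverse-time particle methods appear in [18]. Our sketches follow Cohen [19] and Du et al. [20], and our moment bound is Khas'minskii's argument [21]. The new elements are the use of nestedness and a splitting rule whose cost is provably polylogarithmic on every network.

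## III. DIFFUSION MODEL

### A. Pairwise Transmission Times

Each edge $(u,v)$ of a directed network $G=(V,E)$ has an independent exponential length $\tau_{uv}$ of rate $\alpha_{uv}>0$. Both campaigns use these lengths. We write $D(u,v)$ for the shortest-path distance, and extend it to sets by taking minima.

### B. Competing Campaigns

The disinformation starts at time $0$, and the counter campaign starts at time $d$ from a set $S$ of other users. Each user keeps the first message received. We merge the adversarial sources into one node $a$, add the rates of parallel edges, and delete the edges entering $a$. Let $n=|V|$, $m=|E|$ and $M=m+n$.

Without a counter campaign, the infected set at time $t$ is $Y_t=\{v:D(a,v)\le t\}$. As shown in [1], a user $w$ is saved by the deadline $T$ exactly when

$$d+D(S,w)\le D(a,w)\le T. \tag{1}$$

## IV. PROBLEM DEFINITION

Let $\sigma(S)$ be the expected number of users satisfying (1), and let $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$. We assume that $0\le d<T<\infty$, that $1\le k<n$, and that $a$ has an outgoing edge. Thus $\mathrm{OPT}>0$. Put $H=T-d$ and

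$$I=\mathbb E|Y_T|,\qquad W=\mathbb E\big[|Y_T|+e(Y_T)\big],\qquad \Delta=W/I,\qquad \rho=\mathrm{OPT}/I,$$

where $e(Y)$ counts the edges with both ends in $Y$. None of the last four quantities is given to the algorithm. The expected number of infected nodes under $S$ is $I-\sigma(S)$.

Since $e(Y)\le\min(m,|Y|^2)\le|Y|\sqrt m$, we have $\Delta\le1+\sqrt m$. If every subgraph of the original network has $O(1)$ edges per node, then $\Delta=O(1)$.

Real arithmetic, exponentials, logarithms and uniform random reals have unit cost. The notation $\tilde O$ hides powers of $\log(n/(\varepsilon\delta))$, where $\delta$ is the failure probability. In bounds containing $1/\rho$ or $1/\gamma$, it also hides powers of the logarithm of that quantity.

## V. KEY PROBLEM PROPERTIES

### A. Hardness

The ratio cannot be improved by a constant, even where our algorithm is fastest. This is a routine consequence of Feige's theorem.

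**Theorem 1.** For fixed $0<\eta<1/e$, finding a $(1-1/e+\eta)$-approximation is NP-hard, even on instances with $d=0$, $\Delta\le2$ and $\rho\ge1/2$.

*Proof.* By [22], it is NP-hard to distinguish set systems in which $k$ sets cover everything from those in which no $k$ sets cover a $1-1/e+\eta/2$ fraction. Create a node for each set and each element. Join $a$ to each element at rate $1$, and each set to its elements at rate $\beta$. Take $d=0$, and choose $\beta,T$ with $1/(1+\beta)+e^{-T}\le\eta/2$.

The outbreak is a star, so $\Delta\le2$. A full cover saves each element with probability at least $1-\eta/2$, which gives $\rho\ge1/2$ if there are at least two elements. Conversely, any solution $S$ yields $k$ sets covering at least $\sigma(S)$ elements. Since $(1-1/e+\eta)(1-\eta/2)\ge1-1/e+\eta/2$, an approximation distinguishes the two cases. ∎

### B. Restarting the Diffusion

Let $D'$ be the distance for an independent copy of the lengths.

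**Lemma 1.** For $B\subseteq V$ and $t,r\ge0$,

$$\Pr[Y_{t+r}\cap B\ne\emptyset]=\Pr[D'(Y_t,B)\le r].$$

Moreover,

$$\sigma(S)=\sum_w\Pr[D'(S,w)<D'(Y_d,w)\le H]. \tag{2}$$

*Proof.* Condition on the uncontested diffusion up to time $t$. Give each edge $(u,v)$ leaving $Y_t$ its residual length $D(a,u)+\tau_{uv}-t$. Keep the lengths of edges whose tails lie outside $Y_t$, and resample those inside $Y_t$. By memorylessness, the new lengths have the original law and are independent of $Y_t$. Use them for $D'$. Then $D(a,w)=t+D'(Y_t,w)$ for $w\notin Y_t$, which proves the first claim.

Now take $t=d$. Almost surely, a path from $S$ to $w$ that meets $Y_d$ witnesses neither $d+D(S,w)\le D(a,w)$ nor $D'(S,w)<D'(Y_d,w)$. A path avoiding $Y_d$ has the same length in both systems. Ties have probability zero, so (2) follows from (1). ∎

Adding $a$ to $S$ does not change the right side of (2). We may therefore let an algorithm select $a$ and discard it afterwards.

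### C. Nested Coverage

The *reverse search* from $w$ lists nodes in increasing order of $D'(\cdot,w)$. It is a Markov chain. In state $(B,r)$, a node $u\notin B$ joins $B$ at rate $\alpha(u,B)=\sum_{v\in B}\alpha_{uv}$.

Let $\mathrm{vol}(B)=\sum_{v\in B}(1+\mathrm{indeg}(v))$, and fix a cap $\Lambda\ge1$. The search stops at time $H$, or as soon as $\mathrm{vol}(B)>\Lambda$. In the latter case it is *capped*. Its *trace* is $(v_0,r_0),\dots,(v_\ell,r_\ell)$, starting from $(w,0)$. Put $B_i=\{v_0,\dots,v_i\}$ and $\pi(Z)=\min\{i:v_i\in Z\}$, with $\min\emptyset=\infty$.

For an independent copy $Y$ of $Y_d$, define

$$\sigma_\Lambda(S)=\sum_w\Pr[\pi(S)<\pi(Y)<\infty].$$

For a fixed trace, this event depends on $S$ only through the integer $\pi(S)$. This is the nestedness that we exploit. By (2), $\sigma_\Lambda\le\sigma$, with equality when $\Lambda\ge M$.

**Lemma 2.** There is a number $\mu\ge0$ such that, for all $S$ and $S_0$,

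$$\sigma(S)\le\sigma_\Lambda(S)+\mu,\qquad \sigma(S\cup S_0)\ge\sigma_\Lambda(S)+\mu-\sum_w\Pr[\text{capped},\ \pi(S_0)=\infty].$$

*Proof.* Let $\mu=\sum_w\Pr[\pi(Y)=\infty,\ D'(Y,w)\le H]$. When $\pi(Y)<\infty$, the event in (2) is $\pi(S)<\pi(Y)$. Otherwise it can occur only on the event counted by $\mu$. On that event the search is capped, and $w$ is saved whenever $\pi(S_0)<\infty$. ∎

### D. A Martingale

For $0\le r\le H$, define $h(B,r)=\Pr[Y_{T-r}\cap B\ne\emptyset]$. This function is monotone and subadditive in $B$, and nonincreasing in $r$. Also $\sum_wh(\{w\},0)=I$.

**Lemma 3.** A search in state $(B,r)$ later visits a state with $h\ge y>0$ with probability at most $h(B,r)/y$.

*Proof.* Ignore the cap. At time $r'\ge r$ the search holds the set $B'=\{u:D'(u,B)\le r'-r\}$. Lemma 1 with $t=T-r'$ gives $\mathbb E\,h(B',r')=h(B,r)$. Thus $h$ is a nonnegative right-continuous martingale along the search, and Doob's maximal inequality applies. ∎

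## VI. SPLITTING SAMPLER

The sampler receives $\varepsilon\le1/100$, $\delta$, a scale $\gamma\in(0,n]$, a cap $\Lambda$, and the size of a family $\mathcal F$ of seed sets. For a large absolute constant $C$, set

$$L=\lceil\log_2(2n/\gamma)\rceil,\qquad q_j=2^{j-L}\ \ (0\le j\le L),\qquad K=\lceil C\ln(n2^L/(\varepsilon\delta))\rceil.$$

Note that $\gamma/4\le nq_0\le\gamma/2$.

### A. Forward Simulations

Simulate $2K2^L$ independent uncontested diffusions up to time $T$, and call them *guides*. Independently draw $N=2^L\lceil K/\varepsilon^2\rceil$ copies of $Y_d$, and call them *snapshots*.

Let $\lambda(B,r)$ be the least $j<L$ such that fewer than $K$ of the first $2K/q_j$ guides infect a node of $B$ by time $T-r$. If there is no such $j$, let $\lambda(B,r)=L$. Call the value $\lambda=\lambda(B,r)$ *correct* if

$$h(B,r)\le q_\lambda,\qquad\text{and}\qquad h(B,r)\ge q_\lambda/8\ \text{ when }\lambda>0.$$

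An incorrect value requires a binomial count of mean above $2K$ to fall below $K$, or one of mean below $K/2$ to reach $K$. By Chernoff bounds, this has probability at most $Le^{-K/6}$ for each fixed $(B,r)$.

### B. Levels and Particles

A trace from $w$ starts at *level* $j_0(w)=\lambda(\{w\},0)$. Suppose that its level is $j$ when $u$ joins $B$ at time $r$. There are three cases.

1. *Leap.* If $\lambda(\{u\},r)>j$, the new level is $\lambda(\{u\},r)$.
2. *Step.* Otherwise, if $\lambda(B\cup\{u\},r)>j$, the new level is $j+1$.
3. *Stay.* Otherwise the level remains $j$.

As long as the values of $\lambda$ used along the trace are correct,

$$h\le2q_j\ \text{ while the level is }j,\qquad h\ge q_{j'}/8\ \text{ on rising to level }j'. \tag{3}$$

Indeed, after a leap, a step or a stay, $h$ is at most $2q_j+q_{j'}$, $3q_j$ or $q_j$, respectively. This proves the upper bound by induction. The lower bound follows from correctness and monotonicity.

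Let $Q=\sum_wq_{j_0(w)}$. A *tree* begins with one particle at a root $w$, chosen with probability $q_{j_0(w)}/Q$. Each particle runs the reverse search with fresh randomness, under the following rules.

- At a stay it continues. At a step it is replaced by two particles carrying the extended trace. At a leap it dies.
- While running in state $(B,r)$ at level $j$, it also gives birth. For each $u\notin B$ with $\lambda(\{u\},r)>j$, children arrive at rate $\alpha(u,B)2^{\lambda(\{u\},r)-j}$. Such a child carries the parent's trace extended by $(u,r)$, and the parent is unchanged.
- When its search stops at level $j$, it divides the snapshots into consecutive blocks of size $1/q_j$ and chooses one block uniformly. For each snapshot $Y$ in the block with $\pi(Y)<\infty$, it emits the set $\{v_i:i<\pi(Y)\}$.

**Lemma 4.** Fix the guides and a particle at level $j$. The expected counting measure of the continuations of its trace, among itself and its descendants, is their law under the ordinary search multiplied by $q_{j'}/q_j$. Here $j'$ is the last level of the continuation. This holds both for continuations ending at a join and for stopped traces.

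*Proof.* A particle leaves its current set, by extension, replacement or death, at the same total rate as the ordinary search. Until then, it produces the extension $(u,r)$ at mean rate $\alpha(u,B)$ times the ratio of the new value of $q$ to the old one. This holds in each of the three cases. Multiplying along a continuation makes the ratios telescope. ∎

### C. Accuracy and Cost

Put $b=69KL^2$ and $x=\ln(16|\mathcal F|/\delta)$. The sampler generates $\theta=\lceil2bxQ/(\varepsilon^2\gamma)\rceil$ independent trees. Let $\hat\sigma(S)$ be $Q/\theta$ times the number of emitted sets that meet $S$.

**Theorem 2.** With probability at least $1-\delta$, we have $I\le Q\le8I+\gamma$ and

$$|\hat\sigma(S)-\sigma_\Lambda(S)|\le4\varepsilon(\sigma_\Lambda(S)+\gamma)\qquad\text{for all }S\in\mathcal F,$$

and the sampler takes time

$$\tilde O\Big(M+\varepsilon^{-2}\big[nW/\gamma+\Lambda(1+I/\gamma)\log(2|\mathcal F|)\big]\Big).$$

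*Proof.* We first isolate the traces on which the forward simulations are misleading. We then bound the bias, the fluctuations and the time.

*Faulty traces.* For a fixed stopped trace, let $g_i=\Pr[i<\pi(Y)<\infty]$. Let $\hat g_i$ be the frequency of this event among the snapshots, and put $g_\infty=\hat g_\infty=0$. Call the trace *faulty* if one of the following holds.

- (F1) Some value $\lambda(B_i,r_i)$ or $\lambda(\{v_i\},r_i)$ is incorrect.
- (F2) For some $i$, $|\hat g_i-g_i|>\varepsilon(g_i+q_0)$.
- (F3) At the final level, some block has more than $K$ snapshots meeting $B_\ell$.

Over the forward simulations, (F1) has probability at most $2nLe^{-K/6}$. Since $Nq_0\ge K/\varepsilon^2$, Chernoff bounds give at most $2ne^{-K/3}$ for (F2). If (F1) does not hold, then by (3) each snapshot meets $B_\ell$ with probability at most $2q_j$, where $j$ is the final level. Each block count then has mean at most $2$, so (F3) adds at most $Ne^{-K}$.

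Given the forward simulations, let $F=\sum_w\Pr[\text{the ordinary search from }w\text{ is faulty}]$. The law of that search does not depend on the simulations, so $\mathbb EF$ is at most $n$ times the sum of the three bounds. Because $Q\le n$ and $|\mathcal F|\le2^n$, the number $\theta$ is bounded by a fixed polynomial in $K,n,2^L,1/\varepsilon,1/\delta$. For large $C$, Markov's inequality therefore gives, with probability at least $1-\delta/4$,

$$F\le\varepsilon\gamma\qquad\text{and}\qquad\theta2^LF\le\delta/4. \tag{4}$$

Fix simulations satisfying (4). Since $F<1$, every root level is correct. Hence $h(\{w\},0)\le q_{j_0(w)}\le q_0+8h(\{w\},0)$, and summing gives the bounds on $Q$.

Prune each tree by removing a particle as soon as its trace satisfies (F1), and by suppressing emissions from faulty traces. By Lemma 4, pruning affects a given tree with probability at most $2^LF$. By (4), it affects any of the $\theta$ trees with probability at most $\delta/4$. It suffices to analyze pruned trees.

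*Bias.* Let $X_S$ count the sets meeting $S$ that one pruned tree emits. A nonfaulty trace stopped at level $j$ contributes $\hat g_{\pi(S)}/q_j$ in expectation. Lemma 4 and the choice of root give

$$Q\,\mathbb EX_S=\tilde\sigma(S):=\sum_w\mathbb E\big[\hat g_{\pi(S)}\mathbf 1\{\text{not faulty}\}\big].$$

Since $\sigma_\Lambda(S)=\sum_w\mathbb E\,g_{\pi(S)}$, condition (F2) and (4) imply

$$|\tilde\sigma(S)-\sigma_\Lambda(S)|\le\varepsilon\sigma_\Lambda(S)+\varepsilon nq_0+F\le\varepsilon\sigma_\Lambda(S)+2\varepsilon\gamma. \tag{5}$$

*Fluctuations.* Consider any live particle at level $j$. By (3) and Lemmas 3 and 4, its expected number of future descendants born at level $j'>j$ is at most

$$\frac{q_{j'}}{q_j}\cdot\frac{2q_j}{q_{j'}/8}=16.$$

Including the particle itself, this gives at most $17L$ particles in expectation.

Generate the tree by always advancing a live particle of highest level, each particle on its own clock. New particles appear above all live levels, at most two at a time. Hence at most $2(L+1)\le4L$ particles are ever live together. At every stage, the conditional expected number of particles that are live or still to be born is at most $68L^2$.

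Write $X_S=\sum_i\xi_i$, where $\xi_i$ is the contribution of the $i$-th event in this order. Let $\mathcal H_i$ be the history through that event. Each particle emits at most $K$ sets, so $\mathbb E[\sum_{i'\ge i}\xi_{i'}\mid\mathcal H_i]\le b$. Conditioning successively yields, for each integer $p\ge1$,

$$\mathbb EX_S^p\le p!\;\mathbb E\sum_{i_1\le\dots\le i_p}\xi_{i_1}\cdots\xi_{i_p}\le p!\,b^{p-1}\,\mathbb EX_S. \tag{6}$$

The number of particles in the tree also satisfies (6), by counting each particle when its life ends.

We use the moment form of Bernstein's inequality [23, Theorem 2.10]. If a nonnegative variable of mean $\nu$ satisfies (6), then, except with probability $2e^{-x}$, the average of $\theta$ independent copies differs from $\nu$ by at most

$$2\sqrt{b\nu x/\theta}+bx/\theta\le\varepsilon\nu+\frac{2bx}{\varepsilon\theta}\le\varepsilon\nu+\frac{\varepsilon\gamma}{Q}.$$

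Apply this to every $S\in\mathcal F$ and to the particle count. Except with probability $\delta/4$, we obtain $|\hat\sigma(S)-\tilde\sigma(S)|\le\varepsilon\tilde\sigma(S)+\varepsilon\gamma$ throughout $\mathcal F$. With (5), this proves the accuracy claim. Since $Q\ge\gamma/4$, the trees contain $O(\theta L)$ particles in total.

*Time.* Store the outgoing rates of each node in a partial-sum tree. A forward simulation draws the edges of each infected node in firing order, by weighted sampling without replacement, and undoes these removals at the end. Every edge that fires by time $T$ lies inside $Y_T$. One simulation therefore costs $\tilde O(|Y_T|+e(Y_T))$. These sizes are independent and at most $M$. Except with probability $\delta/4$, all simulations together cost $\tilde O(M+nW/(\varepsilon^2\gamma))$.

For each node and each $j<L$, store its $K$ earliest infection times among the first $2K/q_j$ guides, with the indices of those guides. The corresponding list for a set is obtained by merging lists and keeping the earliest entry of each guide. Thus $\lambda(B,r)$ can be maintained in $\tilde O(1)$ time per added node. Also, $\lambda(\{u\},\cdot)$ is a known step function with at most $L+1$ pieces.

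A particle builds these data from scratch. Unless it has stopped, it keeps a heap with one search clock and one birth clock for each of the at most $\Lambda$ edges entering $B$. A birth rate has at most $L+1$ pieces, so its next ring can be drawn in $O(L)$ time. Each birth is charged to the child. Finally, each node has a sorted list of the snapshots containing it. Binary search finds the at most $K$ relevant snapshots in the chosen block, and the emitted sets have total size at most $K\Lambda$.

Each particle thus costs $\tilde O(\Lambda)$. Multiplying by $O(\theta L)$ and using $Q\le8I+\gamma$ completes the proof. ∎

## VII. GREEDY ALGORITHM

**Algorithm 1** Selection of the counter source set, for $\varepsilon\le1/100$.

Set $s=\lfloor\varepsilon k\rfloor$. For $\gamma=n,n/2,n/4,\dots$, do the following, using failure parameter $\delta_\gamma=\delta\gamma/(6n)$.

1. Draw $s$ nodes independently, choosing $v$ with probability $\mathrm{vol}(\{v\})/M$. Let $S_0$ be their set.
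2. Run the sampler with $\Lambda=KM/(s+1)$ and $\mathcal F=\{S:|S|\le k\}$.
3. Choose $k-s$ nodes greedily for $\hat\sigma$, forming $S_1$. Put $S=S_0\cup S_1$.
4. Run the sampler afresh with cap $M$ and family $\{S\}$. Let $z$ be its estimate for $S$.
5. If $z\ge2\gamma$, return $S$.

**Theorem 3.** For every instance of Section IV and all $\varepsilon,\delta\in(0,1)$, each of the following is achieved by a randomized algorithm with probability at least $1-\delta$. In each case $|S|\le k$.

(a) $\sigma(S)\ge(1-1/e-\varepsilon)\mathrm{OPT}$, in time $\tilde O(\varepsilon^{-3}(m+n\Delta)/\rho)$. This is at most $\tilde O(\varepsilon^{-3}nM/\mathrm{OPT})$.

(b) $I-\sigma(S)\le(1+\varepsilon)\big(I-(1-1/e)\mathrm{OPT}\big)$, in time $\tilde O(\varepsilon^{-3}(m+n\Delta))$.

(c) $\sigma(S)\ge(1-1/e)\mathrm{OPT}-\varepsilon n$, in time $\tilde O(\varepsilon^{-3}(m+n))$.

*Proof.* We analyze $\varepsilon\le1/100$ and rescale it by a constant at the end.

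If $s=0$, no search is capped. If $s\ge1$, a fixed capped trace misses $S_0$ with probability at most $e^{-s\Lambda/M}\le e^{-K/2}$. By Markov's inequality, the last sum in Lemma 2 is at most $\varepsilon\gamma$, except with probability $\delta_\gamma$. Since $\sum_\gamma3\delta_\gamma=\delta$, we may assume that this bound and both applications of Theorem 2 hold in every round.

The function $\hat\sigma$ is a coverage function. By [24], $k-s$ greedy choices attain at least a fraction $1-(1-1/k)^{k-s}\ge c:=1-1/e-\varepsilon$ of its maximum over $\mathcal F$. Each estimate on $\mathcal F$ has error at most $4\varepsilon(\mathrm{OPT}+\gamma)$. For an optimal set $S^*$, Lemma 2 gives

$$\begin{aligned}\sigma(S)&\ge\sigma_\Lambda(S_1)+\mu-\varepsilon\gamma\\&\ge c\,\sigma_\Lambda(S^*)+\mu-8\varepsilon(\mathrm{OPT}+\gamma)-\varepsilon\gamma\\&\ge(1-1/e-9\varepsilon)\mathrm{OPT}-9\varepsilon\gamma.\end{aligned} \tag{7}$$

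With a priority queue, greedy selection takes time nearly linear in $n$ plus the total size of the emitted sets. In Step 2 we have $\Lambda\log(2|\mathcal F|)=\tilde O(Mk/(s+1))=\tilde O(M/\varepsilon)$. One round therefore costs

$$\tilde O\big(\varepsilon^{-3}[M+(MI+nW)/\gamma]\big). \tag{8}$$

For (a), Step 4 gives $|z-\sigma(S)|\le0.04(\sigma(S)+\gamma)$. If the algorithm stops, then $\gamma\le\sigma(S)\le\mathrm{OPT}$, and (7) gives the ratio $1-1/e-18\varepsilon$. If $\gamma\le\mathrm{OPT}/5$, then (7) gives $\sigma(S)\ge2.6\gamma$, so the algorithm does stop. Hence every round has $\gamma\ge\mathrm{OPT}/10$. Summing (8) proves the first time bound, and $I\le n$, $W\le M$ give the second.

For (b), stop instead when the value $Q$ from Step 2 is at least $9\gamma$. By Theorem 2, this implies $\gamma\le I$, and it occurs as soon as $\gamma\le I/9$. Every round thus has $\gamma\ge I/18$, and (8) gives the time bound. By (7), the output satisfies $\sigma(S)\ge(1-1/e)\mathrm{OPT}-18\varepsilon I$. The claim follows because $I-(1-1/e)\mathrm{OPT}\ge I/e$.

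For (c), stop after the first round and put $\gamma=n$ in (7) and (8). ∎

## VIII. VERY SMALL OPTIMA

After a late detection, $\rho$ can be exponentially small. Both plain simulation and Theorem 3(a) then need exponential time. Convexity gives a polynomial bound, although one of high degree.

**Theorem 4.** With probability at least $1-\delta$, a set with $|S|\le k$ and $\sigma(S)\ge(1-1/e)\mathrm{OPT}$ can be found in time polynomial in $n$, $T/(T-d)$, $\log(1/\delta)$ and $\log(2+d\sum_e\alpha_e)$.

*Proof.* Put $\kappa=H/T$. For $w\ne a$, let $f_w=\Pr[D(a,w)\le T]$, $c_w=\Pr[D(a,w)\ge d]$ and $p_w=\Pr[d\le D(a,w)\le T]$. Seeding $w$ itself shows that $p_w\le\mathrm{OPT}$.

The distance $D(a,w)$ is concave in the lengths, whose density is log-concave. Marginals of log-concave functions are log-concave [25], so $t\mapsto\Pr[D(a,w)\ge t]$ is log-concave. Consequently $c_w\ge(1-f_w)^{1-\kappa}$ and $1-f_w\le c_w(1-\kappa f_w)$. Thus

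$$p_w\ge\kappa f_wc_w. \tag{9}$$

By simulation, find a set $U\ni a$ with $f_w\ge1/(8n)$ on $U\setminus\{a\}$ and $f_w\le1/(4n)$ outside $U$. For $w\in U\setminus\{a\}$, let $A_w$ be the event $D(a,w)\ge d$. For $w\notin U$, let $A_w$ be the event that some edge leaving $U$ has length at most $T$. In both cases (1) implies $A_w$. We claim that

$$\Pr[A_w]\le32n^2\,\mathrm{OPT}/\kappa. \tag{10}$$

For $w\in U\setminus\{a\}$, this follows from (9). If some $u\in U\setminus\{a\}$ has $c_u\ge1/(4n)$, then (9) makes the right side of (10) at least $1$. Otherwise $\Pr[Y_d=U]\ge1/2$. With $\beta$ the total rate leaving $U$, we then have, for $w\notin U$,

$$n\,\mathrm{OPT}\ge\sum_vp_v\ge\tfrac12(1-e^{-\beta H})\ge\tfrac\kappa2(1-e^{-\beta T})=\tfrac\kappa2\Pr[A_w].$$

Next we estimate $\Pr[A_w]$ and sample conditionally on $A_w$, with relative error and total variation error $O(\eta)$ for a parameter $\eta$. For $w\notin U$ this can be done exactly, by choosing the first short edge in a fixed order.

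For $w\in U\setminus\{a\}$, use coordinates $y_e=\alpha_e\tau_e$, with density $e^{-\|y\|_1}$. The event $A_w$ is an upward-closed convex set. By max-flow min-cut duality, its point $y^*$ of least $\ell_1$ norm assigns length $d$ to the edges of a minimum $a$–$w$ cut. Let $P_t=A_w\cap\{\|y\|_1\le\|y^*\|_1+t\}$. Then

$$e^{-\|y\|_1}\mathbf 1_{A_w}(y)=e^{-\|y^*\|_1}\int_0^\infty e^{-t}\mathbf 1_{P_t}(y)\,dt.$$

Dilation about $y^*$ shows that the volumes satisfy $|P_t|\le|P_{t'}|\le(t'/t)^m|P_t|$ for $t\le t'$. We therefore lose only an $O(\eta)$ fraction of the mass by restricting to $\eta\le t\le O(m\log(2m)+\log(1/\eta))$ and rounding $t$ down to a geometric grid of ratio $1+\eta/m$. This leaves a mixture of uniform distributions on polynomially many convex bodies.

For a convex body with a membership oracle and given inner and outer balls, volume estimation and uniform sampling to error $\eta$ take time polynomial in the dimension, $1/\eta$, $\log(1/\delta)$ and the logarithm of the ratio of the radii [26], [27]. Here membership is a shortest-path computation. The body $P_t$ contains the simplex $y^*+\{y\ge0:\|y\|_1\le t\}$ and lies within distance $\|y^*\|_1+t$ of the origin. The required estimation and sampling thus take the stated time when $1/\eta$ is polynomial.

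For each $w$, draw $O(\eta^{-2}(k\log n+\log(n/\delta)))$ conditional samples. In each, record the nodes $v$ for which $\{v\}$ satisfies (1). Weight each recorded set by the estimate of $\Pr[A_w]$ divided by the number of samples. By Hoeffding's inequality and (10), the resulting coverage function approximates $\sigma$ on all sets of size at most $k$ within $O(\eta n^3\mathrm{OPT}/\kappa)$. Choose $\eta=\Theta(\kappa/(kn^3))$ so that this error is at most $\mathrm{OPT}/(18k)$. Greedy selection now proves the theorem, since $1-(1-1/k)^k\ge1-1/e+1/(9k)$. ∎

## IX. CONCLUSION

We have shown that the greedy guarantee of Luo et al. can be attained, up to $\varepsilon$, with no factor $k$ in the running time and for every detection delay and deadline. The time is nearly linear on networks of bounded degeneracy when a constant fraction of the outbreak can be saved. Even there, improving the ratio by a constant is NP-hard.

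Three questions remain. First, Theorem 3(a) is not nearly linear on all instances, and we do not know whether its dependence on $\Delta$ and $\rho$ is necessary. Second, our proofs use memorylessness, so other transmission laws need further ideas. Third, our results are theoretical, and the sampler's logarithmic factors would need tuning before an experimental comparison.
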